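# RWF: Residual-Whitening Forecasts with Dimension-Free Regret in Non-Euclidean Nonexpansive Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonexpansive dynamical system never moves two states apart, yet it may oscillate forever. Known guarantees for predicting such a system assume the Euclidean norm and depend on an observer complexity that can grow with the hidden dimension. We determine exactly which $\ell_p$ norms allow dimension-free online prediction of a linear readout. On convex state spaces, it is possible if and only if $1<p<\infty$, and the average regret then decays polynomially. On arbitrary state spaces, it is possible if and only if $1<p\le 2$, and the minimax regret is then $\tilde\Theta(T^{1-2(p-1)/(3p)})$. We also prove dimension-free sublinear regret on convex state spaces for every uniformly convex norm, and show that it fails for some norms arbitrarily close to the Euclidean one. All upper bounds are attained by one polynomial-time algorithm, the Residual-Whitening Forecaster (RWF), which is told neither the norm nor the dimension.

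## 1 Introduction

Forecasting a system with hidden state is a basic task in control and sequence modeling. For linear systems, online learning provides guarantees that avoid identifying the system and remain valid at the edge of stability [12, 13, 15]. Hazan, Shalev-Shwartz and Srebro [14] ask which structural properties make a general dynamical system learnable from its observations.

Nonexpansiveness is a natural candidate, since it is the nonlinear form of marginal stability. Dogariu, Brahmbhatt and Hazan [9] predict systems that are nonexpansive in the Euclidean norm. Their bound depends on a system-specific observer complexity $Q_\star$, whose logarithm is of the order of the hidden dimension already for a cyclic permutation.

Stability certificates, however, are often not Euclidean [8]. For example, a recurrent layer $x\mapsto\phi(Wx+b)$ with a coordinatewise 1-Lipschitz activation is nonexpansive in $\ell_p$ whenever $\|W\|_{p\to p}\le1$. The same layer can expand Euclidean distances, so Euclidean guarantees do not apply to it. This leads to our question: *in which norms does nonexpansiveness alone make a system predictable, at a rate independent of its dimension?*

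**Contributions.** We answer this question for all $\ell_p$ norms. The table gives the minimax regret over $T$ rounds against all nonexpansive systems of all dimensions with a linear readout. Here $p'=p/(p-1)$, and logarithmic factors are omitted in the two middle rows.

| Norm | Arbitrary state space | Convex state space |
|---|---|---|
| $\ell_1$, $\ell_\infty$ | $\Theta(T)$ | $\Theta(T)$ |
| $\ell_p$, $1<p\le2$ | $\Theta(T^{1-2/(3p')})$ | between $T^{1-1/p'}$ and $T^{1-2/(3p')}$ |
| $\ell_p$, $2<p<\infty$ | $\Theta(T)$ | between $T^{1-1/p}$ and $T^{1-1/((p+1)(p+4))}$ |
| uniformly convex | can be $\Theta(T)$ | $o(T)$ |

The main difficulty is the range $p>2$. There, a trajectory can have all its pairwise distances equal and still output an arbitrary sign sequence, so no argument based only on those distances can succeed. We use the action of the dynamics on the *chords* between states. A finite difference of powers of distances between points on chords turns out to define a positive semidefinite form. This form is nearly invariant in time, and it controls every linear readout.

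The analysis has three parts:

1. RWF either has regret at most one or produces residuals that resemble white noise (Proposition 1).
2. Weighting any admissible trajectory by such residuals gives a small average (Theorems 1 and 2), which yields the regret bounds (Theorem 4).
3. Explicit systems give the lower bounds (Theorem 5).

We also obtain a linearization result. In the learnable $\ell_p$ cases, a linear system of dimension $\mathrm{poly}(1/\varepsilon)$ reproduces the output to average error $\varepsilon$, whatever the hidden dimension and the horizon (Theorem 3).

## 2 Related Work

Our results draw on online learning, contraction theory and Banach space geometry.

*Prediction in dynamical systems.* Spectral filtering [13, 15] and online least squares [12] predict marginally stable linear systems. The closest nonlinear result is [9], and the distillation method of [11] inherits its dependence on $Q_\star$. These works allow Lipschitz readouts and give better rates than ours when $Q_\star$ is small. We use linear readouts because a Lipschitz readout of a long cyclic permutation can output any sign sequence. The notion of learnability in [14] bounds the error at every late step, whereas we bound regret.

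*Contraction theory.* Jacobian conditions certify that trajectories do not separate, in quadratic [17] and non-Euclidean [8] norms. Lale et al. [16] use the decrease of a quadratic norm of $x_{t+1}-x_t$, Krasovskii's Lyapunov function, to certify learned controllers. Proposition 4 uses this monotonicity at every lag, and also for auxiliary trajectories started on chords.

*Nonlinear ergodic theory.* Baillon [1] and Bruck [4] proved weak convergence of Cesàro averages of nonexpansive orbits. Ruess and Summers [20] studied weak almost periodicity of such orbits, and Freund and Kohlenbach [10] obtained metastability bounds. We need finite-time bounds for signed averages, uniformly over all systems. Lemma 1 is Bruck's approximate-affinity lemma [4], and Appendix A uses an averaged form of its extension to many points [5].

*Other tools.* RWF follows the betting approach of defensive forecasting [23] and coin betting [18]. For $p\le2$, our quadratic form is the energy distance [22], whose positivity goes back to Schoenberg [21]. Averaging over shifts is van der Corput's device. Appendix A also uses the law of large numbers in uniformly convex spaces [3] and the pattern-counting argument for quasirandom graphs [6].

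## 3 Preliminaries

We specify the prediction problem, the geometric condition on the norm, and the averages that the analysis controls. We write $[T]=\{1,\dots,T\}$ and assume $T\ge2$.

### 3.1 Prediction Problem

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. A *system* consists of a state space $\mathcal X\subseteq\mathbb R^d$, a map $f:\mathcal X\to\mathcal X$, an initial state $x_1\in\mathcal X$ and a readout $c$. It evolves as
$$x_{t+1}=f(x_t),\qquad y_t=\langle c,x_t\rangle .$$
The map is *nonexpansive* if $\|f(x)-f(x')\|\le\|x-x'\|$ for all $x,x'\in\mathcal X$.

In round $t\in[T]$, the learner predicts $\hat y_t\in\mathbb R$ and then receives an arbitrary convex 1-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. Its regret against a system is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(y_t)\big).$$
In the *realizable* case, $\ell_t(a)=|a-y_t|$, and the regret is the total prediction error. Our upper bounds hold for all loss sequences, and our lower bounds are realizable.

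### 3.2 Uniform Convexity

**Definition 1.** Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\psi(0)=0$. A norm is *$\psi$-convex* if
$$\|a-b\|\le\psi\big(1-\|(a+b)/2\|\big)\qquad\text{whenever }\|a\|,\|b\|\le1 .$$

Every uniformly convex norm is $\psi$-convex for a $\psi$ determined by its modulus of convexity. For $p\ge2$, Clarkson's inequality [7] states that
$$\Big\|\frac{a+b}2\Big\|_p^p+\Big\|\frac{a-b}2\Big\|_p^p\le\frac{\|a\|_p^p+\|b\|_p^p}{2}.$$
Hence $\ell_p$ is $\psi$-convex in every dimension, with $\psi(u)=2(pu)^{1/p}$. Schatten $p$-norms with $1<p<\infty$ also admit a dimension-free power function $\psi$ [2].

**Lemma 1 (Approximate Affinity [4]).** *Let $F$ be nonexpansive on a convex subset of the unit ball of a $\psi$-convex norm. For $x,x'$ in that set and $\lambda\in[0,1]$,*
$$\big\|F(\lambda x+(1-\lambda)x')-\lambda F(x)-(1-\lambda)F(x')\big\|\le\psi\big(\|x-x'\|-\|F(x)-F(x')\|\big).$$

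*Proof.* We may assume $0<\lambda\le1/2$ and $\rho=\|x-x'\|>0$. Put $\Delta=\rho-\|F(x)-F(x')\|$ and $z=\lambda x+(1-\lambda)x'$. The vectors
$$a=\frac{F(z)-F(x')}{\lambda},\qquad b=\frac{F(x)-F(z)}{1-\lambda}$$
have norm at most $\rho$. Since $F(x)-F(x')=2\lambda\frac{a+b}2+(1-2\lambda)b$, we get $\rho-\|\frac{a+b}2\|\le\Delta/(2\lambda)$. The left side of the claim equals $\lambda(1-\lambda)\|a-b\|$, which is at most $\lambda\rho\,\psi(\Delta/(2\lambda\rho))$. This is at most $\psi(\Delta)$, by concavity and $\lambda\rho\le1$. ∎

### 3.3 Weighted Averages

Extend $g\in[-1,1]^T$ by zero to all integers, and let $g^{(j)}_t=g_{t-j}$ denote its shift. Define
$$v(g)=\frac1T\sum_t g_tx_t,\qquad \theta(g)=\frac1T\max_{\omega}\Big|\sum_tg_te^{\mathrm i\omega t}\Big|,\qquad A_j(g)=\max_{h\ge1,\ |I|\le j}\Big|\sum_{t\in I}g_tg_{t-h}\Big|,$$
where $I$ ranges over intervals of integers. Note that $\theta(g)\le1$ and $A_j(g)\le j$. We use three elementary facts.

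First, Parseval's identity gives, for every finitely supported sequence $u$,
$$\sum_j\langle g^{(j)},u\rangle^2\le T^2\theta(g)^2\|u\|_2^2. \tag{1}$$

Second, $g$ can be centered. Let $\bar g$ be its mean on $[T]$, so that $|\bar g|\le\theta(g)$. Put $g^\circ=(g-\bar g)/2$ on $[T]$. Then $g^\circ\in[-1,1]^T$ has sum zero, and
$$\theta(g^\circ)\le\theta(g),\qquad A_j(g^\circ)\le A_j(g)+j\theta(g),\qquad \|v(g)\|\le2\|v(g^\circ)\|+\theta(g), \tag{2}$$
where the last inequality assumes $\|x_t\|\le1$.

Third, let $t_1,\dots,t_n$ be independent and uniform on $[T]$, and let $\Phi$ take values in $[0,R]$. Comparing the two laws in total variation gives
$$\big|\mathbb E\,\Phi(t_1+j,\dots,t_n+j)-\mathbb E\,\Phi(t_1,\dots,t_n)\big|\le Rnj/T. \tag{3}$$

## 4 RWF Framework

RWF maintains no model of the system. It monitors its *residuals* $g_t\in\partial\ell_t(\hat y_t)\subseteq[-1,1]$, which in the realizable case are the signs of its errors. The algorithm has two components:

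1. *Whiteness tests*, which look for periodicity and short-range correlation in the residuals.
2. *Betting*, which turns any detected structure into a correction of the forecast.

### 4.1 Whiteness Tests

A test $i$ is a sequence $\phi_{i,t}\in[-1,1]$, known before round $t$, that is nonzero in at most $n_i$ rounds. Let $J_0=\lceil T^{2/3}\rceil$. We use two families.

- *Frequency tests:* $\pm\cos\omega t$ and $\pm\sin\omega t$ for $\omega\in\frac{2\pi}{8T}[8T]$, with $n_i=T$.
- *Lag tests:* $\pm g_{t-h}\mathbf 1\{t\in I\}$ for $h\in[T]$ and intervals $I\subseteq[T]$ with $|I|\le J_0$, with $n_i=J_0$.

There are $N=O(T^3)$ tests. Put $L=\log(NT)$ and $\lambda_i=\min\{1/2,\sqrt{L/n_i}\}$.

### 4.2 Betting

> **Algorithm 1: RWF**
>
> **Input:** the horizon $T$. Set $W_{i,0}=1$ for every test $i$.
>
> For $t=1,\dots,T$:
> 1. Predict $\hat y_t=\frac1N\sum_i\lambda_iW_{i,t-1}\phi_{i,t}$.
> 2. Receive $\ell_t$ and choose $g_t\in\partial\ell_t(\hat y_t)$.
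> 3. Set $W_{i,t}=W_{i,t-1}(1-\lambda_ig_t\phi_{i,t})$ for every $i$.

The algorithm is deterministic and uses $O(N)$ arithmetic operations per round.

## 5 Main Result: Regret Guarantee of RWF

We begin with the conditions on the comparison system.

**Assumption 1 (Bounded Nonexpansive Dynamics).** The set $\mathcal X$ lies in the unit ball, $f$ is nonexpansive, and $\|c\|_*\le1$.

**Assumption 2 (Convex State Space).** The set $\mathcal X$ is convex.

If $f$ is nonexpansive on all of $\mathbb R^d$ and has a fixed point, both assumptions hold after translation and scaling, with $\mathcal X$ a ball around that point. Weighted norms $\|Px\|_p$ reduce to $\ell_p$ by a change of variables. We make no smoothness, observability or spectral assumption.

Our first step reduces regret to a statement about weighted averages of the trajectory.

**Proposition 1 (Small Regret or White Residuals).** *Under Assumption 1, either $\mathrm{Reg}_T\le1$, or*
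$$\mathrm{Reg}_T\le1+T\|v(g)\|,\qquad\theta(g)\le5\sqrt{L/T},\qquad A_{J_0}(g)\le2\sqrt{LJ_0}.$$

*Proof.* The updates telescope to $\sum_tg_t\hat y_t=1-\frac1N\sum_iW_{i,T}$, and every $W_{i,T}$ is positive. By convexity of the losses,
$$\mathrm{Reg}_T\le\sum_tg_t(\hat y_t-y_t)\le1-\frac1N\sum_iW_{i,T}+T\|v(g)\|.$$

Let $S_i=-\sum_tg_t\phi_{i,t}$, and suppose $S_i>2\sqrt{Ln_i}$ for some $i$. Since $S_i\le n_i$, this forces $n_i>4L$, so $\lambda_i=\sqrt{L/n_i}$. The inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives $\log W_{i,T}\ge\lambda_iS_i-\lambda_i^2n_i\ge L$. Thus $W_{i,T}\ge NT$, and $\mathrm{Reg}_T\le1$ because $\|v(g)\|\le1$.

Otherwise, $S_i\le2\sqrt{Ln_i}$ for all $i$. The lag tests then bound $A_{J_0}(g)$. The frequency tests bound $|\sum_tg_te^{\mathrm i\omega t}|$ by $2\sqrt{2LT}$ on the grid. By Bernstein's inequality, the derivative of this trigonometric polynomial is at most $T$ times its maximum modulus. Its maximum is therefore at most $(1-\pi/8)^{-1}$ times its maximum on the grid. ∎

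It remains to show that white weights make $v(g)$ small. The following theorem does so for all uniformly convex norms.

**Theorem 1 (Decorrelation in Uniformly Convex Norms).** *For every $\psi$ there is a nondecreasing function $\Omega_\psi$, with $\Omega_\psi(\theta)\to0$ as $\theta\to0$, such that the following holds. Under Assumptions 1 and 2 in any $\psi$-convex norm,*
$$\|v(g)\|\le\Omega_\psi(\theta(g))\qquad\text{for all }T\text{ and all }g\in[-1,1]^T.$$
*If $\psi(u)=Ku^{1/q}$ with $q\ge2$, then $\Omega_\psi(\theta)=O((\log(1/\theta))^{-\nu})$ for some $\nu=\nu(K,q)>0$.*

The proof is in Appendix A. It applies Lemma 1 repeatedly to averages of many states, and this repetition is costly. For $\ell_p$ we obtain polynomial bounds by applying the lemma only once.

From here through Theorem 2, the norm is $\ell_p$ with $1<p<\infty$, and Assumption 1 holds. The letter $C$ denotes positive constants that depend only on $p$.

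Write $p=2k+r$ with an integer $k\ge0$ and $r\in(0,2]$. Consider the central difference of order $2k$,
$$K_z(a)=\sum_{l=-k}^k(-1)^{k+l}\binom{2k}{k+l}|a+lz|^p .$$
The function $|a|^p$ has continuous $2k$-th derivative $\kappa|a|^r$, where $\kappa=\prod_{i=0}^{2k-1}(p-i)>0$. Applying the fundamental theorem of calculus $2k$ times gives
$$K_z(a)=\kappa z^{2k}\,\mathbb E|a+zB|^r, \tag{4}$$
where $B$ is a sum of $2k$ independent uniform variables on $[-\frac12,\frac12]$. For $k=0$, this reads $K_z(a)=|a|^p$.

Let $s,s'$ be independent and uniform on $[T]$. For all $t,t'\ge1$, define
$$D_l(t,t')=\mathbb E_{s,s'}\big\|x_t-x_{t'}+l(x_s-x_{s'})\big\|_p^p,\qquad D=\sum_{l=-k}^k(-1)^{k+l}\binom{2k}{k+l}D_l .$$
Then $D_{-l}=D_l$, the kernel $D$ is symmetric, and $|D|\le C$. The *energy* of a finitely supported sequence $g$ with sum zero is
$$Q(g)=-\frac1{T^2}\sum_{t,t'}g_tg_{t'}D(t,t').$$

**Proposition 2 (Energy Controls the Average).** *The energy is nonnegative. Moreover, if $g\in[-1,1]^T$ has sum zero, then $\|v(g)\|_p^\beta\le C\,Q(g)$, where $\beta=p'$ for $p\le2$ and $\beta=p+4$ for $p>2$.*

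*Proof.* The energy is a sum over coordinates. Fix a coordinate $i$, and write
$$a_t=(x_t)_i,\qquad Z=a_s-a_{s'},\qquad u=\frac1T\sum_tg_ta_t,\qquad\chi(\omega)=\frac1T\sum_tg_te^{\mathrm i\omega a_t}.$$
This coordinate contributes $Q_i=-T^{-2}\sum_{t,t'}g_tg_{t'}\,\mathbb E K_Z(a_t-a_{t'})$.

If $r=2$, then (4) and $\sum_tg_t=0$ give
$$Q_i=2\kappa u^2\,\mathbb EZ^{2k}. \tag{5}$$
If $r<2$, we use the representation $|a|^r=\kappa'\int_0^\infty(1-\cos\omega a)\,\omega^{-1-r}d\omega$, where $\kappa'>0$ depends only on $r$. Since $z^{2k}\,\mathbb Ee^{\mathrm i\omega zB}=(2\sin(\omega z/2)/\omega)^{2k}$, equation (4) gives
$$Q_i=\kappa\kappa'\int_0^\infty|\chi(\omega)|^2\;\mathbb E\Big|\frac{2\sin(\omega Z/2)}{\omega}\Big|^{2k}\frac{d\omega}{\omega^{1+r}}. \tag{6}$$
Both expressions are nonnegative, which proves the first claim.

Now let $g\in[-1,1]^T$, and put $R_i=(\frac1T\sum_{t\le T}|a_t|^p)^{1/p}\ge|u|$. Coordinates with $R_i=0$ can be ignored. We claim that
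$$Q_i\ge C^{-1}R_i^p\,(|u|/R_i)^\beta. \tag{7}$$
By homogeneity we may take $R_i=1$, so that $|u|\le1$.

If $r=2$, then $u=\mathbb E[g_sZ]$, so $\mathbb E|Z|\ge|u|$. Hence (5) gives $Q_i\ge2\kappa|u|^p\ge2\kappa|u|^\beta$.

If $r<2$, let $\bar p=\min\{p,2\}$. From $|e^{\mathrm ib}-1-\mathrm ib|\le2|b|^{\bar p}$ we get $|\chi(\omega)-\mathrm i\omega u|\le2\omega^{\bar p}$. Therefore
$$|\chi(\omega)|\ge\omega|u|/2\qquad\text{for }0<\omega\le\omega_0=(|u|/4)^{1/(\bar p-1)}.$$
Because $g$ has sum zero, we also have
$$|\chi(\omega)|=\big|\mathbb E\,g_s(e^{\mathrm i\omega a_s}-e^{\mathrm i\omega a_{s'}})\big|\le\mathbb E|2\sin(\omega Z/2)|.$$
By Jensen's inequality, the expectation in (6) is thus at least $(|u|/2)^{2k}$ for $\omega\le\omega_0$. Integrating over this range gives $Q_i\ge C^{-1}|u|^{2k+2}\omega_0^{2-r}$. The resulting power of $|u|$ is $2+\frac{2-p}{p-1}=p'$ when $p<2$, and $2k+4-r\le p+4$ when $p>2$. This proves (7).

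Finally, $\sum_iR_i^p\le1$ and $\beta\ge p$. Hölder's inequality and (7) give
$$\|v(g)\|_p^p=\sum_iR_i^p\Big(\frac{|v(g)_i|}{R_i}\Big)^p\le\Big(\sum_iR_i^p\Big(\frac{|v(g)_i|}{R_i}\Big)^\beta\Big)^{p/\beta}\le(C\,Q(g))^{p/\beta}.\qquad∎$$

Positivity of the energy implies that most shifts of a white sequence have little energy.

**Proposition 3 (Energy of Shifts).** *If $g\in[-1,1]^T$ has sum zero, then $\sum_{j=0}^{T-1}Q(g^{(j)})\le C\,T\,\theta(g)^2$.*

*Proof.* For $t,t'\in[2T]$, let $G(t,t')=D(t,1)+D(1,t')-D(t,t')-D(1,1)$. For every $u\in\mathbb R^{2T}$,
$$u^\top Gu=T^2\,Q\Big(u-\big(\textstyle\sum_tu_t\big)e_1\Big)\ge0 .$$
Thus $G$ is positive semidefinite, and $\operatorname{tr}G\le CT$. By (1), $\sum_{j<T}g^{(j)}g^{(j)\top}\preceq T^2\theta(g)^2I$. Taking the trace against $G$ and dividing by $T^2$ proves the claim. ∎

So far we have used only boundedness of the states. The dynamics enter in the next step, which shows that a short shift changes the energy little.

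**Proposition 4 (Stability of the Energy).** *Let $g\in[-1,1]^T$ have sum zero, and let $0\le j\le T$.*

*(a) If $p\le2$, then $|Q(g)-Q(g^{(j)})|\le8A_j(g)/T$.*

*(b) If $p>2$ and Assumption 2 holds, then $|Q(g)-Q(g^{(j)})|\le C(j/T)^{1/p}$.*

*Proof.* (a) Here $D(t,t')=\|x_t-x_{t'}\|_p^p$. By nonexpansiveness, $\delta(t,t')=D(t,t')-D(t+1,t'+1)$ is nonnegative. It vanishes for $t=t'$, and its sum along any other diagonal telescopes to at most $2^p\le4$. Moreover,
$$Q(g)-Q(g^{(j)})=-\frac1{T^2}\sum_{t,t'}\delta(t,t')\sum_{i=0}^{j-1}g_{t-i}g_{t'-i}.$$
For $t\ne t'$, the inner sum has absolute value at most $A_j(g)$. It vanishes unless $|t-t'|<T$, so fewer than $2T$ diagonals contribute.

(b) Put $\eta=j/T$, and let $F=f^j$ be the $j$-th iterate. Let $s,t,s',t'$ be independent and uniform on $[T]$. Fix $0\le l\le k$, and define
$$z_{s,t}=\frac{l\,x_s+x_t}{l+1}\in\mathcal X,\qquad e_{s,t}=\|F(z_{s,t})-z_{s+j,t+j}\|_p .$$
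By Lemma 1, Jensen's inequality and (3),
$$\mathbb E\,e_{s,t}\le\psi\big(\mathbb E\|x_s-x_t\|_p-\mathbb E\|x_{s+j}-x_{t+j}\|_p\big)\le\psi(4\eta)\le C\eta^{1/p}.$$

Let $H=\|z_{s,t}-z_{s',t'}\|_p\in[0,2]$, and let $H^+$ be the same quantity with all four indices increased by $j$. Since $F$ is nonexpansive, $H^+\le H+e_{s,t}+e_{s',t'}$. By (3), $\mathbb E(H-H^+)\le8\eta$. Hence
$$\mathbb E|H-H^+|=\mathbb E(H-H^+)+2\,\mathbb E\max\{H^+-H,0\}\le8\eta+4\,\mathbb E\,e_{s,t}\le C\eta^{1/p}. \tag{8}$$

Now $D_l(t,t')=(l+1)^p\,\mathbb E_{s,s'}H^p$. Applying (3) to $(s,s')$ shows that $D_l(t+j,t'+j)$ is within $C\eta$ of $(l+1)^p\,\mathbb E_{s,s'}(H^+)^p$. The $p$-th power is Lipschitz on $[0,2]$, so (8) yields
$$\mathbb E_{t,t'}\big|D_l(t,t')-D_l(t+j,t'+j)\big|\le C\eta^{1/p}.$$
Summing over $l$ and using $|g_tg_{t'}|\le1$ completes the proof. ∎

These three propositions give a polynomial form of Theorem 1.

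**Theorem 2 (Decorrelation in $\ell_p$).** *Let $1<p<\infty$. Suppose Assumption 1 holds in $\ell_p$, and Assumption 2 holds if $p>2$. Then $\|v(g)\|_p\le C\,\theta(g)^{\alpha_p}$ for all $g\in[-1,1]^T$, where*
$$\alpha_p=\frac1{p'}\quad(p\le2),\qquad\alpha_p=\frac{2}{(p+1)(p+4)}\quad(p>2).$$

*Proof.* By (2), we may assume that $g$ has sum zero and $\theta=\theta(g)>0$. For $J\in[T]$, Proposition 3 provides a shift $j<J$ with $Q(g^{(j)})\le C\theta^2T/J$. Proposition 2 then gives
$$\|v(g)\|_p^\beta\le C\Big(\frac{\theta^2T}{J}+\max_{j<J}|Q(g)-Q(g^{(j)})|\Big). \tag{9}$$
For $p\le2$, take $J=\lceil\theta T\rceil$. By Proposition 4(a) and $A_j(g)\le j$, the right side is at most $C\theta$. For $p>2$, take $J=\lceil\theta^{2p/(p+1)}T\rceil$. By Proposition 4(b), the right side is at most $C\theta^{2/(p+1)}$. ∎

By duality, decorrelation says that the output has a small linear model.

**Theorem 3 (Dimension-Free Linearization).** *In the setting of Theorem 1 or 2, choose $\theta_0>0$ so that the bound given there is at most $\varepsilon$ at $\theta(g)=\theta_0$. For every $T$, there is a linear system of dimension $2\lceil(\varepsilon\theta_0)^{-2}\rceil$, with an orthogonal transition matrix, whose outputs $y'_t$ satisfy*
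$$\frac1T\sum_{t=1}^T|y_t-y'_t|\le2\varepsilon .$$
*For $\ell_p$, dimension $O(\varepsilon^{-2-2/\alpha_p})$ suffices.*

*Proof.* Every $g\in[-1,1]^T$ satisfies $T^{-1}\langle g,y\rangle\le\varepsilon+\theta(g)/\theta_0$. This follows from the choice of $\theta_0$ if $\theta(g)\le\theta_0$, and from $|y_t|\le1$ otherwise.

Let $\mathcal K$ be the convex hull of the sequences $\theta_0^{-1}\cos(\omega t+\varphi)$. Then $\theta(g)/\theta_0=\max_{w\in\mathcal K}T^{-1}\langle g,w\rangle$. The minimax theorem gives $w\in\mathcal K$ with $\|y-w\|_1\le\varepsilon T$.

Following Maurey [19], sample $M=\lceil(\varepsilon\theta_0)^{-2}\rceil$ sinusoids independently from a mixture representing $w$. Their average $y'$ satisfies $\mathbb E|y'_t-w_t|\le1/(\theta_0\sqrt M)\le\varepsilon$ for every $t$. Some outcome therefore has $\|y'-w\|_1\le\varepsilon T$. Each sinusoid is a linear readout of a planar rotation. ∎

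We can now state the regret guarantee.

**Theorem 4 (Dimension-Free Regret of RWF).** *For every loss sequence, RWF satisfies the following bounds simultaneously against all systems, of all dimensions, that obey Assumption 1.*

*(a) In $\ell_p$ with $1<p\le2$,*
$$\mathrm{Reg}_T\le C\,T^{1-2/(3p')}\sqrt{\log T}.$$

*(b) In $\ell_p$ with $2<p<\infty$, under Assumption 2,*
$$\mathrm{Reg}_T\le C\,T\Big(\frac{\log T}{T}\Big)^{1/((p+1)(p+4))}.$$

*(c) In any $\psi$-convex norm, under Assumption 2,*
$$\mathrm{Reg}_T\le1+T\,\Omega_\psi\big(5\sqrt{L/T}\big)=o(T).$$

*Proof.* We may assume the second alternative of Proposition 1. Since $L=O(\log T)$, parts (b) and (c) follow from Theorems 2 and 1.

For (a), inequality (2) gives $\theta(g^\circ)\le5\sqrt{L/T}$ and $A_{J_0}(g^\circ)\le7\sqrt{LJ_0}$. Apply (9) to $g^\circ$ with $J=J_0$, and use Proposition 4(a):
$$\|v(g^\circ)\|_p^{p'}\le C\Big(\frac L{J_0}+\frac{\sqrt{LJ_0}}T\Big)\le C\,L\,T^{-2/3}.$$
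By (2), $\mathrm{Reg}_T\le1+CT(LT^{-2/3})^{1/p'}+5\sqrt{LT}$. The claim follows because $p'\ge2$. ∎

The last theorem shows that part (a) is optimal up to logarithms, and that the geometric hypotheses cannot be dropped.

**Theorem 5 (Lower Bounds).** *In each case below, every learner, possibly randomized, has at least the stated expected regret on some realizable instance obeying Assumption 1.*

*(a) In $\ell_p$ with $1\le p\le\infty$, under Assumption 2: $\frac12T^{1-1/\max\{p,p'\}}$. This equals $T/2$ for $p\in\{1,\infty\}$.*

*(b) In $\ell_p$ with $2<p<\infty$, without Assumption 2: $C^{-1}T$.*

*(c) In $\ell_p$ with $1<p\le2$, without Assumption 2: $C^{-1}T^{1-2/(3p')}/\sqrt{\log T}$.*

*(d) For each $\varepsilon\in(0,1]$, in a norm within a factor $\sqrt{1+\varepsilon^2}$ of the Euclidean norm, under Assumption 2: $\varepsilon T/4$.*

The constructions are in Appendix B. Predicting zero has regret at most $T$, so Theorems 4 and 5 establish every entry of the table in Section 1.

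## 6 Conclusions and Future Work

We determined the $\ell_p$ norms in which nonexpansive nonlinear systems can be predicted independently of their dimension. The answer is $1<p\le2$ on arbitrary state spaces and $1<p<\infty$ on convex ones. On convex state spaces, the same algorithm succeeds in every uniformly convex norm.

Two quantitative questions remain. First, our upper and lower exponents do not match on convex state spaces. For large $p$, the exponent of the average regret lies between orders $1/p^2$ and $1/p$. Second, for general norms with a power-type modulus we prove only logarithmic decay of the average regret, and we do not know whether polynomial decay holds.

## Appendix A: Proofs for Uniformly Convex Norms

We first record a standard quantitative law of large numbers.

**Lemma 2.** *There is $\gamma>0$, depending only on $\psi$, with the following property. Let $n=2^m$, let $u_1,\dots,u_n$ lie in the unit ball of a $\psi$-convex norm or of its dual, and let $\epsilon_i$ be independent uniform signs. Then $\mathbb E\|\frac1n\sum_i\epsilon_iu_i\|\le n^{-\gamma}$ in that norm.*

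*Proof.* We claim that, for some $\Lambda<2$ depending only on $\psi$,
$$\tfrac12\big(\|a+b\|^2+\|a-b\|^2\big)\le\Lambda\big(\|a\|^2+\|b\|^2\big). \tag{10}$$
Choose $\tau\in(0,1)$ with $\psi(\tau)<1$, and normalize so that $\|b\|\le\|a\|=1$. One of $\|a\pm b\|$ is at least 1, so the other is at most $2(1-\tau)$.

If $\|b\|\ge1-\tau/2$, then (10) holds with the constant $2\frac{1+(1-\tau)^2}{1+(1-\tau/2)^2}<2$. Otherwise, the triangle inequality gives the constant $\frac{(1+\|b\|)^2}{1+\|b\|^2}\le2-\tau^2/8$.

Inequality (10) bounds the operator norm of $(a,b)\mapsto(a+b,a-b)$. The adjoint has the same formula, so (10) also holds in the dual norm. Splitting the signed sum into halves $m$ times gives $\mathbb E\|\sum_i\epsilon_iu_i\|^2\le\Lambda^mn$. Take $\gamma=\frac12\log_2(2/\Lambda)$. ∎

### A.1 Proof of Theorem 1

By (2), it suffices to treat $g$ with sum zero. Write $\theta=\theta(g)$. Fix $n=2^m$ and $\eta\in(0,1]$, and put $J=\lceil\eta T\rceil$. Define
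$$u_0=4n\eta,\qquad u_{l+1}=u_l+2\psi(u_l).$$
We will show that
$$\|v(g)\|\le4n^{-\gamma}+4^nu_m+2^{n+1}\theta/\sqrt\eta. \tag{11}$$

*Step 1: Averages of states follow the dynamics.* Fix $0\le j<J$, so that $j/T\le\eta$, and let $F=f^j$. For a tuple $\mathbf s$ of times, let $\bar x_{\mathbf s}\in\mathcal X$ be the average of the corresponding states. For $l\le m$, let $\mathbf s,\mathbf t$ be independent and uniform on $[T]^{2^l}$, and put
$$e_l=\mathbb E\|F(\bar x_{\mathbf s})-\bar x_{\mathbf s+j}\|.$$
Then $e_0=0$. By (3),
$$\mathbb E\big[\|\bar x_{\mathbf s}-\bar x_{\mathbf t}\|-\|F(\bar x_{\mathbf s})-F(\bar x_{\mathbf t})\|\big]\le4n\eta+2e_l .$$
Apply Lemma 1 to the midpoint of $\bar x_{\mathbf s}$ and $\bar x_{\mathbf t}$. With Jensen's inequality, this gives $e_{l+1}\le e_l+\psi(4n\eta+2e_l)$ for $l<m$. By induction, $4n\eta+2e_l\le u_l$.

For $l=m$, let $H=\|\bar x_{\mathbf s}-\bar x_{\mathbf t}\|$ and $H^+=\|\bar x_{\mathbf s+j}-\bar x_{\mathbf t+j}\|$. The argument of (8) gives
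$$\mathbb E|H-H^+|\le4n\eta+4e_m\le2u_m .$$

*Step 2: A large average stays large after a shift.* Let $\tilde{\mathbb E}$ denote expectation when all entries are independent, those of $\mathbf s$ have law $(1+g_t)/T$, and those of $\mathbf t$ have law $(1-g_t)/T$. This joint law has density at most $4^n$ with respect to the uniform one.

Under it, $\bar x_{\mathbf s}-\bar x_{\mathbf t}$ has mean $2v(g)$, so $2\|v(g)\|\le\tilde{\mathbb E}H$. The vector $\bar x_{\mathbf s+j}-\bar x_{\mathbf t+j}$ is an average of $n$ independent vectors, each with norm at most 2 and mean $2v(g^{(j)})$. Symmetrization and Lemma 2 give $\tilde{\mathbb E}H^+\le2\|v(g^{(j)})\|+4n^{-\gamma}$. Combining these bounds with Step 1,
$$\|v(g)\|\le\|v(g^{(j)})\|+2n^{-\gamma}+4^nu_m\qquad(0\le j<J). \tag{12}$$

*Step 3: Most shifts have a small average.* Choose dual unit vectors $c_j$ with $\langle c_j,v(g^{(j)})\rangle=\|v(g^{(j)})\|$. Let $t,t'$ be uniform on $[2T]$, and let $j,j',j_1,\dots,j_n$ be uniform on $\{0,\dots,J-1\}$, all independent. Given these, let $\epsilon_1,\dots,\epsilon_n$ be independent signs with means $g_{t-j_i}$. Jensen's inequality, applied conditionally on $t$, gives
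$$\mathbb E_j\|v(g^{(j)})\|=2\,\mathbb E_t\big\langle\mathbb E_jg_{t-j}c_j,\,x_t\big\rangle\le2\,\mathbb E\Big\|\frac1n\sum_i\epsilon_ic_{j_i}\Big\|_* . \tag{13}$$

Given only $j_1,\dots,j_n$, the signs have density $\sum_{S\subseteq[n]}\pi_S\prod_{i\in S}\epsilon_i$ with respect to uniform signs, where
$$\pi_S=\mathbb E_t\prod_{i\in S}g_{t-j_i}.$$
We have $\pi_\emptyset=1$, and $\pi_S=0$ for $|S|=1$. For $|S|\ge2$, inequality (1) gives
$$\mathbb E\,\pi_S^2=\mathbb E_{t,t'}\big(\mathbb E_jg_{t-j}g_{t'-j}\big)^{|S|}\le\mathbb E_{t,t'}\big(\mathbb E_jg_{t-j}g_{t'-j}\big)^2=\frac{\mathbb E_{j,j'}\langle g^{(j)},g^{(j')}\rangle^2}{4T^2}\le\frac{\theta^2}{\eta}.$$
The norm on the right of (13) is at most 1. By Lemma 2, its expectation is therefore at most $n^{-\gamma}+2^n\theta/\sqrt\eta$. Averaging (12) over $j$ proves (11).

*Step 4: Choice of parameters.* Define $\Omega_\psi(\theta)$ as $\theta$ plus twice the infimum of the right side of (11) over $n$ and $\eta$. This function is nondecreasing, and by (2) it bounds $\|v(g)\|$ for all $g$. For fixed $n$, we have $u_m\to0$ as $\eta\to0$. Choosing first $n$ large, then $\eta$ small, and then $\theta$ small shows that $\Omega_\psi(\theta)\to0$.

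Finally, suppose $\psi(u)=Ku^{1/q}$ with $q\ge2$, and put $K'=1+2K$. While $u_l\le1$, we have $u_{l+1}\le K'u_l^{1/q}$. Take $\eta=\exp(-n^2q^m)$. For large $n$, induction on $l\le m$ gives
$$u_l\le K'^2u_0^{q^{-l}}\le4K'^2ne^{-n^2}\le1 .$$
If $\theta\le\eta$, the right side of (11) is then $O(n^{-\gamma})$. Since $n^2q^m=n^{2+\log_2q}$, taking the largest admissible power of two for $n$ proves the claim with $\nu=\gamma/(2+\log_2q)$. ∎

## Appendix B: Proofs for Lower Bounds

### B.1 Proof of Theorem 5

Let $(\xi_t)_{t\in\mathbb Z}$ be independent uniform signs. Suppose that, with probability at least $3/4$, the sequence $(\sigma\xi_t)_{t\in[T]}$ is the output of an admissible system. Run any learner on this sequence, and clip its predictions to $[-\sigma,\sigma]$, which can only help it.

Its expected total error is $\sigma T$, and its total error never exceeds $2\sigma T$. The inadmissible outcomes thus contribute at most $\sigma T/2$. Hence some admissible system forces expected regret at least $\sigma T/2$. In each case it remains to construct such systems with the required $\sigma$.

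**(a)** Let $f$ be a cyclic shift of the coordinates on the unit ball of $\ell_p^T$. Take either $x_1=T^{-1/p}(\xi_t)_{t\in[T]}$ and $c=e_1$, or $x_1=e_1$ and $c=T^{-1/p'}(\xi_t)_{t\in[T]}$, with the appropriate direction of the shift. These choices give $\sigma=T^{-1/p}$ and $\sigma=T^{-1/p'}$, respectively.

**(b)** Let $h_1,\dots,h_T$ be distinct rows of a Hadamard matrix, scaled to unit $\ell_p$ norm. Then $\|h_s-h_t\|_p^p=2^{p-1}$ for $s\ne t$. Since $p>2$, we can define $a\in(0,1)$ by $(2a)^p=2^{p-1}-2$. Put
$$2x_t=\begin{cases}(a,\,h_t,\,0)&\text{if }\xi_t=1,\\(-a,\,0,\,h_t)&\text{if }\xi_t=-1.\end{cases}$$
These points lie in the unit ball, and $\|2x_s-2x_t\|_p^p=2^{p-1}$ for all $s\ne t$. The cyclic map on $\mathcal X=\{x_1,\dots,x_T\}$ is therefore an isometry. Reading the first coordinate gives $\sigma=a/2$.

**(c)** Put
$$J=\lceil T^{2/3}\rceil,\qquad M=\sqrt{\log(4T^2)},\qquad w_j=\max\{1-|j|/J,\,0\},\qquad b_t=1+2M(1-t/T).$$
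Let $E_1,\dots,E_T$ be independent events of probability $1/J$ in an auxiliary finite probability space. Its $L_p$ space is isometric to a finite-dimensional $\ell_p$ space. For $t\in[T]$, define a point in the $\ell_p$-sum of three blocks:
$$x_t=\Big(J^{1/p}\xi_t\mathbf 1_{E_t},\ \ \big((w_j/J)^{1/p}\xi_{t+j}\big)_{0<|j|<J},\ \ b_t^{1/p}e_t\Big).$$
Integrating the first block is a functional of norm one, and it outputs $J^{-1/p'}\xi_t$. Direct computation gives $\|x_t\|_p^p=2-1/J+b_t$, and for $s\ne t$,
$$\|x_s-x_t\|_p^p=2-\frac2J+\frac{2^{p-1}}J\sum_jw_j\big(1-\xi_{s+j}\xi_{t+j}\big)+b_s+b_t. \tag{14}$$

Fix $s<t<T$. The products $\xi_{s+j}\xi_{t+j}$ are independent uniform signs, because each contains a sign absent from all earlier products. Replacing $(s,t)$ by $(s+1,t+1)$ changes the sum over $j$ by $1/J$ times a sum of $2J$ such signs.

By Hoeffding's inequality and a union bound, with probability at least $3/4$ all these sums of signs have absolute value at most $2M\sqrt J$. The random term of (14) then increases by at most $4MJ^{-3/2}\le4M/T$. At the same time, $b_s+b_t$ decreases by exactly $4M/T$. Thus $\|x_{s+1}-x_{t+1}\|_p\le\|x_s-x_t\|_p$.

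Let $\mathcal X=\{x_1,\dots,x_T,0\}$. Set $f(x_t)=x_{t+1}$ for $t<T$, and $f(x_T)=f(0)=0$. The remaining pairs are not expanded either, since for $s<T$,
$$\|x_{s+1}\|_p\le\|x_s\|_p,\qquad\|x_{s+1}\|_p^p\le3-2/J+b_s\le\|x_s-x_T\|_p^p .$$
Scaling $\mathcal X$ into the unit ball gives $\sigma=J^{-1/p'}(3+2M)^{-1/p}\ge C^{-1}T^{-2/(3p')}/\sqrt{\log T}$.

**(d)** On $\mathbb R^T\times\mathbb R$, define
$$\|(u,z)\|=\max\Big\{\|u\|_2,\ \sqrt{(\|u\|_2^2+z^2)/(1+\varepsilon^2)}\Big\}.$$
This norm is within a factor $\sqrt{1+\varepsilon^2}$ of the Euclidean norm, and it equals $\|u\|_2$ whenever $|z|\le\varepsilon\|u\|_2$.

The assignments $\zeta(0)=0$ and $\zeta(e_t)=\xi_t/\sqrt2$ are 1-Lipschitz for the Euclidean norm, so they extend to a 1-Lipschitz function $\zeta:\mathbb R^T\to\mathbb R$. Let $P$ be the cyclic shift with $Pe_t=e_{t+1}$, and put
$$f(u,z)=\big(Pu,\ \varepsilon\zeta(Pu)\big).$$
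Then $\|f(u,z)-f(u',z')\|=\|u-u'\|_2\le\|(u,z)-(u',z')\|$, and $f(0)=0$. Hence $f$ is a nonexpansive self-map of the unit ball.

Start from $x_1=(e_1,\varepsilon\zeta(e_1))$, and read out $z/\sqrt{1+\varepsilon^2}$, a functional of dual norm at most one. This gives $\sigma=\varepsilon/\sqrt{2(1+\varepsilon^2)}\ge\varepsilon/2$. ∎
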